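# Antijoin Cardinality Estimation with Shared Matches: The Limits of the Match Frequency Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based antijoin estimators reduce their samples to a match frequency histogram, and they are designed for data in which no two outer tuples share a match. In this article, we ask what this reduction loses when matches are shared. We consider Bernoulli samples at fixed ratios, with ratio $q$ on the inner relation. There are $n$ outer tuples with at most $m$ matches each. Their nonempty match sets are distinct but may overlap arbitrarily. For $q\ge 1/2$, the histogram gives the optimal error order $\sqrt n$. For $q<1/2$, we prove three results. First, the best worst-case root-mean-square error obtainable from the histogram is $\Theta(\min\{n,\sqrt n\,((1-q)/q)^{m/2}\})$, which is linear already for logarithmic $m$. The lower bound holds for a distance predicate in the plane, even if the workload distribution is known. Second, an explicit estimator that uses the same samples, but records which matches are shared, has error $o(n)$ for every predicate, uniformly in $m$. Third, for the planar distance predicate its error is at most $n^{1-q/(2-2q)}$ times a polylogarithmic factor. Up to that factor, this is optimal when $m$ is unrestricted.

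## 1. INTRODUCTION

The antijoin of relations $R$ and $S$ consists of the tuples of $R$ that match nothing in $S$. Joshi and Jermaine [2009] and Rusu et al. [2015] estimate its cardinality from the *match frequency histogram*, whose $i$th bin counts the sampled outer tuples with $i$ sampled matches. They begin with an unbiased linear combination of the bins, observe that its variance is very large, and replace it with a biased combination fitted to a model. Rusu et al. learn that model from the query workload.

The histogram is defined for any predicate, and Rusu et al. name similarity predicates as an application. Their model, however, gives each outer tuple its own matches, while under a similarity predicate nearby tuples have matches in common. The histogram does not record this. We determine whether the missing information matters.

*Motivating Example.* The following query counts the customers with no depot within unit distance.

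```sql
SELECT COUNT(*) FROM customer r
WHERE NOT EXISTS
  (SELECT * FROM depot s WHERE dist(r.loc, s.loc) <= 1)
```

Sample one third of the depots. Consider a group of customers who all reach the depots of a central hub and who each reach one local depot of their own. If $x$ hub depots are sampled, then on average two thirds of the group fall in bin $x$ and one third in bin $x+1$.

Now compare two databases. The first has 8 unserved customers and a group of 6 with $x=1$. The second has a group of 12 with $x=0$ and a group of 3 with $x=2$. The answers are 8 and 0, but the expected histograms are $[8,4,2,0]$ and $[8,4,2,1]$. After rescaling, each further group halves the discrepancy relative to the answer. The samples themselves are easy to tell apart, since they show which customers share a hub.

*Problem Statement and Contributions.* We compare the best estimator that sees only the histogram with the best estimator that sees the samples. We assume that no two outer tuples have the same nonempty match set. For inner sampling ratios below one half, our contributions are the following.

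— We determine the minimax error of histogram estimators up to constants that depend only on the sampling ratios (Corollary 4.2). The classical unbiased estimator, clipped to $[0,n]$, attains it. Neither bias nor workload information improves the worst-case order.

— We design an estimator whose error depends on the *least* shared match of each outer tuple, however widely the other matches are shared (Theorem 6.2).

— We prove that this estimator has sublinear error for every predicate. For the planar distance predicate, it matches up to logarithmic factors the optimal rate known for data without any sharing (Theorem 7.1).

*Organization.* Section 2 fixes the model, and Section 3 examines existing estimators. Section 4 proves the lower bound. Section 5 describes the new estimator, and Sections 6 and 7 analyze its two phases. Section 8 covers related work, and Section 9 states what remains open.

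## 2. THE SHARED-MATCH ESTIMATION PROBLEM

An instance consists of relations $R$ and $S$ and a predicate $f$. Let $n=|R|$, and let $N(r)=\{s\in S:f(r,s)\}$ be the *match set* of $r$. We call $r$ *matched* if $N(r)\ne\emptyset$ and *dangling* otherwise. The antijoin cardinality $A$ is the number of dangling tuples. We write $m$ for an upper bound on $|N(r)|$.

The samples $R'$ and $S'$ retain tuples independently, with probabilities $p\in(0,1]$ and $q\in(0,1)$. Both ratios are fixed, and hidden constants may depend on them. We set
$$\theta=\frac{1-q}{q},\qquad \rho=\frac{q}{1-q}.$$

An *estimator* $\hat A$ knows $n,|S|,m,p,q$, sees the sampled tuples, and may evaluate $f$ on $R'\times S'$. Its *error* is $(\mathbb E(\hat A-A)^2)^{1/2}$. A *histogram estimator* is any possibly randomized function of these parameters and of
$$h'[i]=|\{r\in R':|N(r)\cap S'|=i\}|,\qquad i\ge0 .$$

Some restriction on sharing is unavoidable. Suppose that all outer tuples match one inner tuple and nothing else. With probability $1-q$, the samples look as if there were no matches at all, so every estimator has worst-case error $\Omega(n)$. We therefore call an instance *twin-free* if no two outer tuples have the same nonempty match set. For an equality predicate this excludes all sharing. For similarity or disjunctive predicates, it allows a single inner tuple to match all of $R$.

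A match is *private* if it belongs to exactly one match set. An instance is *anchored* if every matched tuple has at least one private match. Anchored instances are twin-free. An instance is *planar* if its tuples are points of $\mathbb R^2$, with repetition allowed, and $f(r,s)$ means $\|r-s\|_2\le1$.

## 3. HISTOGRAM-BASED ESTIMATORS

### 3.1. What Is Known When No Match Is Shared?

When all matches are private, the problem is a form of *lossy population recovery*. In that problem we observe $n$ independent binary strings from an unknown distribution, each bit being erased with probability $1-q$, and we estimate the probability of the zero string. For $q<1/2$ and unrestricted string length, Polyanskiy et al. [2017, Theorem 1] prove that the minimax root-mean-square error lies between $c_q\,n^{-\rho/2}/\ln n$ and $n^{-\rho/2}$. Their estimator is linear in the histogram, and it gives antijoin error $O(n^{1-\rho/2})$ for every $m$.

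Their lower bound transfers as well. Represent the strings by outer tuples placed far apart in the plane. Represent each bit by an inner tuple, placed on its outer tuple if the bit is 1 and far from all outer tuples otherwise. Erasure is then sampling. The ratio $A/n$ is within root-mean-square distance $1/(2\sqrt n)$ of the probability of the zero string. Since $\rho<1$, *every* estimator has worst-case error
$$\Omega\big(n^{1-\rho/2}/\ln n\big)\tag{1}$$
on planar instances with only private matches, when $q<1/2$ and $m$ is unrestricted.

### 3.2. The Unbiased Estimator under Sharing

Under Bernoulli sampling, the classical unbiased estimator is
$$\hat A_U=\frac1p\sum_{i\ge0}(-\theta)^i\,h'[i].$$
Rusu et al. [2015, Section 3.3] expect sharing to introduce a bias that is hard to quantify. In fact there is no bias, and the variance is affected only by identical match sets.

**PROPOSITION 3.1.** *Let $n_T$ be the number of outer tuples with match set $T$. For every instance, $\mathbb E\hat A_U=A$ and*
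$$\operatorname{Var}\hat A_U=\sum_{T\ne\emptyset}n_T^2\,\theta^{|T|}+\Big(\frac1p-1\Big)\sum_{r\in R}\theta^{|N(r)|}.$$
*On twin-free instances, the error is at most $\sqrt{n/p}\,\max\{1,\theta^{m/2}\}$.*

PROOF. Let $\xi_s$ indicate that $s\in S'$, and put $\phi_T=\prod_{s\in T}(1-\xi_s/q)$. The factors are independent, with mean 0 and second moment $\theta$. Hence the $\phi_T$ are orthogonal, $\phi_\emptyset=1$, and $\mathbb E\phi_T^2=\theta^{|T|}$.

We have $\hat A_U=p^{-1}\sum_{r\in R'}\phi_{N(r)}$. Given $S'$, its mean is $\sum_Tn_T\phi_T$ and its variance is $(1/p-1)\sum_r\phi_{N(r)}^2$. The laws of total expectation and total variance give both formulas. On a twin-free instance, $n_T\le1$ for $T\neq\emptyset$. ∎

For $q\ge1/2$ the error is thus $O(\sqrt n)$, and no estimator has a better worst-case order. To see this, let $s_i$ be either the only match of $r_i$ or a match of nothing, according to a fair coin. The coins of the unsampled $s_i$ remain fair given the samples, so the average squared error is at least $(1-q)n/4$.

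### 3.3. Summary

The remaining case is $q<1/2$, which we assume from now on. Table I compares our results with what is known for private matches.

**Table I. Minimax error for $q<1/2$ and unrestricted $m$** ($\tilde\Theta$ hides logarithmic factors)

| Instances | Histogram estimators | All estimators |
|---|---|---|
| All matches private (known) | $\tilde\Theta(n^{1-\rho/2})$ | $\tilde\Theta(n^{1-\rho/2})$ |
| Anchored | $\Theta(n)$ | $\tilde\Theta(n^{1-\rho/2})$ |
| Twin-free and planar | $\Theta(n)$ | $\tilde\Theta(n^{1-\rho/2})$ |
| Twin-free, any predicate | $\Theta(n)$ | $O(n\,e^{-(q/9)\sqrt{\ln n}})$ |

## 4. LIMITS OF THE HISTOGRAM

### 4.1. High-Level Description

The motivating example prescribes how many hub depots are sampled, which an adversary cannot do. We therefore create many hubs, so that every required count is likely to occur at one of them. We also give the groups random sizes, so that small changes in these sizes cannot be detected. Such changes absorb almost the entire effect of the dangling tuples on the histogram. What remains is hidden by the sampling noise of tuples with $m$ private matches.

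### 4.2. A Hard Workload

*Stars.* A *star* consists of a set of inner tuples, called its *kernel*, and a set of outer tuples, called its *members*. Each member matches the whole kernel and one private inner tuple.

Let $\ell=\lceil(1-q)m\rceil$. For $0\le x<\ell$, define
$$k_x=\Big\lfloor\frac{x}{1-q}\Big\rfloor,\qquad w_x=\Pr[\mathrm{Bin}(k_x,q)=x],$$
$$M_x=\Big\lceil\frac{x+3}{w_x}\Big\rceil,\qquad u_x=\frac1{4M_x(x+1)(x+2)}.$$
Note that $x\le k_x\le\min\{2x,m-1\}$. We create $M_x$ stars of *type* $x$, each with its own kernel of size $k_x$. Every star $j$ of type $x$ receives an independent weight $v_j$, uniform on $[0,u_x]$. The total weight is at most $\sum_xM_xu_x\le1/4$.

*Generative Process.* For $a\in[0,1/4]$, the distribution $\mathcal W_a$ draws the weights and then generates $n$ outer tuples independently. Each tuple is dangling with probability $a$, and is a member of star $j$ with probability $v_j$. With the remaining probability, it has $m$ private matches. We discard the kernels of empty stars and pad $S$ to size $nm$ with tuples that match nothing.

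Every resulting instance is anchored and has at most $m$ matches per tuple. It is also planar. Put a kernel at a point $o$, put its members at distinct points $y$ of the unit circle around $o$, and put the private match of $y$ at $2y-o$. Put the $m$ private matches of any other matched tuple on that tuple. Keep these groups, the dangling tuples, and the padding far apart.

**THEOREM 4.1.** *Fix $q<1/2$. There are $c>0$ and $n_0$, depending only on $q$, with the following property. For all $n\ge n_0$ and $m\ge1$, there is a distribution over anchored planar instances, with $n$ outer tuples and at most $m$ matches per tuple, under which every histogram estimator satisfies*
$$\Pr\Big[\,|\hat A-A|\ge c\min\{n,\sqrt n\,\theta^{m/2}\}\Big]\ge\frac13 .$$

PROOF. The histogram for any $p$ can be simulated from the histogram for $p=1$, so let $p=1$. Define
$$K=\sum_{x\ge0}8(x+1)(x+2)(x+4)(2x+1)\,\rho^{\rho x-1},\qquad \alpha=\frac1{20}\min\Big\{\frac1K,\frac{\theta^{m/2}}{\sqrt n}\Big\}.$$
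The series converges because $\rho<1$. We show that the laws of $h'$ under $\mathcal W_0$ and $\mathcal W_\alpha$ are close, and then use their equal mixture.

*Step 1: The conditional law of the histogram.* Let $X_j$ be the number of sampled kernel tuples of star $j$, where we flip sampling coins for discarded kernels too. The vector $X$ is independent of the weights and memberships. Let $\delta_i$ be the unit vector of bin $i$, let $\sigma_x=(1-q)\delta_x+q\delta_{x+1}$, and let $B$ be the probability vector of $\mathrm{Bin}(m,q)$. Given $X$ and $v$, the histogram under $\mathcal W_a$ is multinomial, with $n$ trials and probability vector
$$\mu_a(v)=a\delta_0+\sum_jv_j\sigma_{X_j}+\Big(1-a-\sum_jv_j\Big)B .$$

Call $X$ *complete* if, for every $x<\ell$, some star $j$ of type $x$ has $X_j=x$. This fails with probability at most
$$\sum_x(1-w_x)^{M_x}\le\sum_{x\ge0}e^{-(x+3)}<0.08 .$$
Fix a complete $X$, and designate one such star for each $x$.

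*Step 2: Trading dangling tuples for star members.* Since $\sigma_x=(1-q)(\delta_x+\rho\delta_{x+1})$, a telescoping sum gives
$$\delta_0=\frac1{1-q}\sum_{x<L}(-\rho)^x\sigma_x+(-\rho)^L\delta_L\qquad(0\le L\le\ell).$$
Average these identities with weights $\pi_L=B_L\theta^{2L}/Z$, where
$$Z=\sum_{L\le\ell}B_L\theta^{2L}=\theta^m\Pr[\mathrm{Bin}(m,1-q)\le\ell]\ge\theta^m/2 .$$
The inequality holds because a binomial median is at most the ceiling of the mean [Kaas and Buhrman 1980]. The average has the form
$$\delta_0=\sum_{x<\ell}\gamma_x\sigma_x+z,\qquad|\gamma_x|\le2\rho^x,\qquad\sum_L\frac{z_L^2}{B_L}=\frac1Z\le2\theta^{-m},\tag{2}$$
where $z_L=\pi_L(-\rho)^L$ for $L\le \ell$ and $z_L=0$ otherwise. Summing coordinates shows that $\bar z:=\sum_Lz_L$ equals $1-\sum_x\gamma_x$.

Let $v^+$ be obtained from $v$ by adding $\alpha\gamma_x$ to the weight of the designated star of type $x$, for every $x$. By (2),
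$$\mu_\alpha(v)-\mu_0(v^+)=\alpha(z-\bar zB).\tag{3}$$

*Step 3: The change of weights is hard to detect.* We have $x<(k_x+1)(1-q)<x+1$, so $x$ is a mode of $\mathrm{Bin}(k_x,1-q)$. Therefore
$$w_x=\rho^{2x-k_x}\Pr[\mathrm{Bin}(k_x,1-q)=x]\ge\frac{\rho^{2x-k_x}}{k_x+1}.$$
Since $k_x-x\ge\rho x-1$, this gives $\rho^x/w_x\le(2x+1)\rho^{\rho x-1}$. Together with $M_x\le(x+4)/w_x$, it follows that $\sum_x|\gamma_x|/u_x\le K$.

Shifting a uniform variable on $[0,u]$ by $t$ changes its law by at most $|t|/u$ in total variation. Hence we can couple the weights $v$ under $\mathcal W_\alpha$ and $v'$ under $\mathcal W_0$ so that $v'=v^+$, except with probability at most $\alpha K\le0.05$.

*Step 4: The remainder is hard to detect.* Suppose that $v'=v^+$. Since $\mu_0(v')\ge\frac34B$ coordinatewise, (2) and (3) give
$$\chi^2\big(\mu_\alpha(v)\,\|\,\mu_0(v')\big)\le\frac43\alpha^2\Big(\sum_L\frac{z_L^2}{B_L}-\bar z^2\Big)\le\frac83\alpha^2\theta^{-m}.$$
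By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the two multinomial laws are within total variation distance $\sqrt{n\chi^2/2}\le0.1$.

*Step 5: Conclusion.* Steps 1, 3, and 4 show that the unconditional laws of $h'$ are within distance $0.23$. Thus
$$\Pr_{\mathcal W_0}[\hat A\ge n\alpha/4]+\Pr_{\mathcal W_\alpha}[\hat A<n\alpha/4]\ge0.77 .$$
Under $\mathcal W_0$ we have $A=0$. Under $\mathcal W_\alpha$ we have $A\sim\mathrm{Bin}(n,\alpha)$, so $\Pr[A<n\alpha/2]\le e^{-n\alpha/8}$. This is at most $0.07$ for $n\ge n_0(q)$, because $n\alpha\ge\frac1{20}\min\{n/K,\sqrt n\}$. Under the equal mixture, $|\hat A-A|\ge n\alpha/4$ therefore has probability at least $0.35$. Take $c=1/(80K)$. ∎

Combining the theorem with Proposition 3.1 gives the minimax error.

**COROLLARY 4.2.** *Fix $p$ and $q<1/2$. Over twin-free instances with at most $m$ matches per tuple, the minimax error of histogram estimators is*
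$$\Theta\big(\min\{n,\sqrt n\,\theta^{m/2}\}\big),$$
*uniformly in $m\ge1$ and $n\ge n_0$. It is attained by $\hat A_U$ clipped to $[0,n]$, and it is $\Theta(n)$ once $m\ge\ln n/\ln\theta$.*

*Workload Information.* The distribution in Theorem 4.1 is fixed before the estimator is chosen. The bound therefore applies to an estimator that knows this distribution exactly. It also applies to one trained on any number of other instances drawn independently from it.

*Fixed-Size Samples.* The theorem also holds for fixed-size samples without replacement, as used by Rusu et al., if $S$ is padded further. As $|S|\to\infty$, a sample of size $\lfloor q|S|\rfloor$, restricted to the at most $nm$ tuples that match something, converges in total variation to a Bernoulli sample. The gap between $0.35$ and $1/3$ absorbs the difference.

## 5. DEGREE-ORDERED ESTIMATION

The unbiased estimator multiplies the contribution of an outer tuple by $-\theta$ for each sampled match. Large contributions are tolerable when they come from private matches, because they average out across tuples. They do not average out when they come from a common kernel. We therefore give each inner tuple a budget that shrinks as the tuple becomes more widely shared. This is possible because a sampled inner tuple reveals all of its matches in $R'$.

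To enforce the budgets, we replace the running product by a function $g$ on $[0,\infty)$. Define
$$(Vg)(t)=\int_0^tg(u)\,du,\qquad P_ag=g\cdot\mathbf 1_{[0,a]},\qquad\Lambda(g)=\int_0^\infty g(t)e^{-t}\,dt .$$
Integration by parts gives $\Lambda(Vg)=\Lambda(g)$. The update $g\mapsto g-Vg/q$ thus multiplies $\Lambda(g)$ by $-\theta$, exactly as the unbiased estimator does. The truncation $P_a$ imposes the budget. Algorithm 1 also includes a pruning phase, which removes the dependence on $m$.

---

**ALGORITHM 1:** Degree-Ordered Antijoin Estimation

**Input:** $R',S',f,n,p,q$, and a pruning ratio $\eta\in(0,q/2]$
**Output:** Estimate $\hat A$

*Pruning phase*

1. Move each tuple of $S'$ to a *pilot* set, independently with probability $\eta/q$.
2. Let $R_0$ consist of the tuples of $R'$ with no match in the pilot.
3. Set $q_0=(q-\eta)/(1-\eta)$ and $\rho_0=q_0/(1-q_0)$.

*Scoring phase*

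4. For each remaining $s\in S'$, let its *degree* $d(s)$ be its number of matches in $R_0$. If $d(s)\ge1$, set $a_s=\rho_0\ln(en/d(s))$.
5. For each $r\in R_0$:
   - Start from $g=g_0:=\mathbf 1_{[0,\rho_0]}/(1-e^{-\rho_0})$.
   - For each sampled match $s$ of $r$, in order of nonincreasing degree, set $g\leftarrow P_{a_s}(g-Vg/q_0)$.
   - Set $Y_r=\Lambda(g)$.
6. Return $p^{-1}\sum_{r\in R_0}Y_r$, clipped to $[0,n]$.

---

After $i$ updates, $g$ has at most $i+1$ polynomial pieces of degree at most $i$. Scoring a tuple with $i$ sampled matches thus takes $O((i+1)^3)$ arithmetic operations and evaluations of elementary functions.

## 6. SCORING PHASE

Condition on $R'$ and on the pilot. Then $R_0$ is fixed, and its match sets avoid the pilot. Every other inner tuple is sampled independently with probability $q_0<1/2$. In this section only, we write $q,\rho,\theta$ for $q_0,\rho_0,1/\rho_0$.

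Extend the definitions of $d(s)$ and $a_s$ to unsampled tuples. For matched $r\in R_0$, let $d_*(r)=\min_{s\in N(r)}d(s)$. Let $A_0$ be the number of dangling tuples in $R_0$.

The analysis uses two of the norms
$$\|g\|_{(\kappa)}^2=\int_0^\infty g(t)^2e^{-\kappa t}\,dt .$$
The actual update does not increase the norm with $\kappa=1/q$. The expected update does not increase the norm with $\kappa=1$.

**LEMMA 6.1.** *Let $g$ be bounded, piecewise continuous, and compactly supported. For all $\kappa,a>0$,*
$$\|g-\kappa Vg\|_{(\kappa)}=\|g\|_{(\kappa)},\qquad\big|\Lambda\big(P_a(g-Vg)\big)\big|\le e^{-a/2}\|g\|_{(1)} .$$

PROOF. With $G=Vg$, we have
$$(g-\kappa G)^2e^{-\kappa t}=g^2e^{-\kappa t}-\kappa\,(G^2e^{-\kappa t})' .$$
The last term integrates to zero, because $G(0)=0$ and $G$ is bounded. This proves the identity.

Since $\Lambda(g-G)=0$, we have $\Lambda(P_a(g-G))=-\int_a^\infty(g-G)e^{-t}dt$. The Cauchy–Schwarz inequality and the identity for $\kappa=1$ give the bound. ∎

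**THEOREM 6.2.** *For every instance, twin-free or not, and conditionally on $R'$ and the pilot,*
$$\mathbb E\Big(\sum_{r\in R_0}Y_r-A_0\Big)^2\le\frac{4n}{q(1-2q)}\sum_{r\in R_0\text{ matched}}|N(r)|\Big(\frac{d_*(r)}n\Big)^{\rho}.$$

PROOF. Put $C_0=1/(q(1-2q))$. Order all inner tuples of positive degree by nonincreasing degree, breaking ties in a fixed way. The budgets $a_s$ are nondecreasing in this order, and each is at least $\rho$. Define the independent random operators
$$T_s=P_{a_s}\Big(I-\frac{\xi_s}qV\Big),\qquad\text{so that}\qquad\mathbb ET_s=P_{a_s}(I-V).$$

When $s$ is reached, the current function is already supported in $[0,a_s]$. An unsampled $s$ therefore leaves it unchanged. Hence $Y_r$ is obtained by applying $T_s$ to $g_0$ for *all* $s\in N(r)$ in order, and then applying $\Lambda$.

By Lemma 6.1, $T_s$ does not increase $\|\cdot\|_{(1/q)}$, and $\mathbb ET_s$ does not increase $\|\cdot\|_{(1)}$. The initial function satisfies
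$$\Lambda(g_0)=1,\qquad\|g_0\|^2_{(1/q)}\le\|g_0\|_{(1)}^2=\frac1{1-e^{-\rho}}\le\frac{1+\rho}\rho=\frac1q .$$
In particular, $Y_r=1$ for every dangling tuple. For matched $r$, let $a(r)$ be the budget of its last match. Then
$$e^{-a(r)}\le(d_*(r)/n)^\rho.\tag{4}$$

*Bias.* By independence, $\mathbb EY_r$ is obtained by replacing each $T_s$ with $\mathbb ET_s$. Applying the second part of Lemma 6.1 at the last match gives $(\mathbb EY_r)^2\le e^{-a(r)}/q$. By Cauchy–Schwarz, the squared bias of the sum is at most
$$C_0\,n\sum_{r\text{ matched}}e^{-a(r)}.\tag{5}$$

*Conditional means.* Let $\mathcal F_s$ be generated by the sampling indicators up to and including $s$. We claim that for every $s\in N(r)$,
$$\mathbb E[Y_r\mid\mathcal F_s]^2\le C_0\,e^{\theta a_s-a(r)}=C_0\,\frac{en}{d(s)}\,e^{-a(r)}.\tag{6}$$
Let $g$ be the function of $r$ just after $T_s$ is applied. It is supported in $[0,a_s]$, and $\|g\|_{(1/q)}^2\le1/q$. Since $1/q-1=\theta$, it follows that $\|g\|_{(1)}^2\le e^{\theta a_s}/q$.

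If $s$ is not the last match of $r$, the argument used for the bias, started from $g$, proves (6). If $s$ is the last match, then $a_s=a(r)$, and Cauchy–Schwarz gives
$$\Lambda(g)^2\le\|g\|_{(1/q)}^2\int_0^{a_s}e^{(\theta-1)t}dt\le\frac{e^{(\theta-1)a_s}}{q(\theta-1)}=\frac{e^{\theta a_s-a(r)}}{1-2q}.$$
So (6) holds in this case too.

*Variance.* Let $\Delta_{r,s}$ be the increment at $s$ of the martingale $\mathbb E[Y_r\mid\mathcal F_s]$. It vanishes unless $s\in N(r)$. Its second moment is at most that of $\mathbb E[Y_r\mid\mathcal F_s]$. Orthogonality of martingale increments, Cauchy–Schwarz, and (6) give
$$\operatorname{Var}\sum_rY_r=\sum_s\mathbb E\Big(\sum_{r:\,s\in N(r)}\Delta_{r,s}\Big)^2\le\sum_sd(s)\sum_{r:\,s\in N(r)}\mathbb E\Delta_{r,s}^2\le eC_0\,n\sum_{r\text{ matched}}|N(r)|\,e^{-a(r)} .$$
Add (5), and use (4) and $1+e<4$. ∎

## 7. PRUNING PHASE

Theorem 6.2 is weak only when many tuples have large match sets or have only widely shared matches. Pruning removes the first kind. The second kind is rare in a twin-free instance, because few inner tuples are widely shared and these form few small sets. The following notion makes this count precise.

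*Growth Exponent.* An instance has *growth exponent $k\ge1$ with constant $b$* if, for every $H\subseteq S$ and $j\ge1$,
$$|\{r\in R:\emptyset\ne N(r)\subseteq H,\ |N(r)|\le j\}|\le b\,|H|^kj^b .$$
Three classes satisfy this condition with a constant that depends only on the class.

— *Anchored instances* have $k=b=1$, since each counted tuple has a private match in $H$.

— *Twin-free instances whose match sets have VC dimension at most $k$* have growth exponent $k$. By the Sauer–Shelah lemma, their match sets have at most $(|H|+1)^k$ distinct intersections with $H$.

— *Twin-free Euclidean distance instances in $\mathbb R^D$* have $k=\lceil D/2\rceil$, so planar ones have $k=1$. Balls lift to halfspaces in $\mathbb R^{D+1}$. Halfspaces cut $O(|H|^{\lfloor(D+1)/2\rfloor}j^{\lceil(D+1)/2\rceil})$ subsets of size at most $j$ from $|H|$ points in general position [Clarkson and Shor 1989]. Every separation can be made strict, so perturbing the lifted points into general position loses no subset.

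**THEOREM 7.1.** *Fix $p$ and $q<1/2$, and let $n\ge8$. The following bounds hold uniformly in $m$ and $|S|$.*

*(a) On instances with growth exponent $k$ and constant $b$, Algorithm 1 with $\eta=q/\ln n$ has error*
$$O_{k,b}\big(n^{1-\rho/(2k)}(\ln n)^{k+b+1}\big).$$

*(b) On all twin-free instances, Algorithm 1 with $\eta=q/2$ has error*
$$O\big(n\,e^{-(q/9)\sqrt{\ln n}}\big).$$

PROOF. In both cases $q/2\le q_0\le q$, so the constant in Theorem 6.2 is bounded in terms of $q$. Also, $\rho_0=\rho(1-\eta/q)$. Pruning removes no dangling tuple, so $A_0\sim\mathrm{Bin}(A,p)$ and $\mathbb E(A_0/p-A)^2\le n/p$.

A tuple $r$ survives pruning with probability at most $e^{-\eta|N(r)|}$. Let $J=2\ln n/\eta$, and let $\mathcal E$ be the event that every tuple of $R_0$ has at most $J$ matches. Then $\Pr[\mathcal E^c]\le1/n$. Because the estimate is clipped, $\mathcal E^c$ contributes at most $n$ to the mean-square error. The event $\mathcal E$ is determined by $R'$ and the pilot, so Theorem 6.2 gives
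$$\mathbb E(\hat A-A)^2=O\big(n+nJ\,\mathbb E[\Psi\mathbf 1_{\mathcal E}]\big),\qquad\Psi=\sum_{r\in R_0\text{ matched}}\Big(\frac{d_*(r)}n\Big)^{\rho_0}.\tag{7}$$

On $\mathcal E$, the degrees sum to at most $nJ$. For $\tau>0$, the set $H_\tau=\{s:d(s)\ge\tau n\}$ therefore has at most $J/\tau$ elements. It contains the whole match set of every tuple with $d_*(r)\ge\tau n$.

(a) Tuples with $d_*(r)<n^{1-1/k}$ contribute at most $n^{1-\rho_0/k}$ to $\Psi$. For $\tau=2^in^{-1/k}$ with $i\ge0$, tuples with $\tau n\le d_*(r)<2\tau n$ contribute at most
$$b\,(J/\tau)^kJ^b(2\tau)^{\rho_0}.$$
Since $k-\rho_0\ge1-\rho>0$, these terms decrease geometrically in $i$. Hence $\Psi=O(J^{k+b}n^{1-\rho_0/k})$ on $\mathcal E$. Finally, $n^{-\rho_0/k}=e^{\rho/k}n^{-\rho/k}$ and $J=O(\ln^2n)$. Substituting in (7) proves the claim.

(b) Now $\rho_0\ge q/2$ and $J=O(\ln n)$. Put $\lambda=\sqrt{\ln n}$ and $\tau=e^{-\lambda}$. We split the matched tuples of $R_0$ into three groups.

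— Those with $d_*(r)<\tau n$ contribute at most $ne^{-q\lambda/2}$ to $\Psi$.

— Those with more than $\lambda/2$ matches number at most $ne^{-q\lambda/4}$ in expectation.

— The others have distinct match sets inside $H_\tau$, each of size at most $\lambda/2$. On $\mathcal E$, they number at most $(1+Je^\lambda)^{\lambda/2}=n^{1/2+o(1)}$.

Every term of $\Psi$ is at most 1, so $\mathbb E[\Psi\mathbf 1_{\mathcal E}]=O(ne^{-q\lambda/4})$. By (7), the error is $O(n\lambda e^{-q\lambda/8})$, which is $O(ne^{-q\lambda/9})$. ∎

The instances behind (1) are anchored and planar. Part (a) with $k=1$ is therefore optimal, up to logarithmic factors, both for anchored instances and for twin-free planar instances. This completes the proof of Table I.

## 8. RELATED WORK

*Antijoin Estimation.* The unbiased and superpopulation estimators are due to Joshi and Jermaine [2009], and the workload-driven estimator is due to Rusu et al. [2015]. All three use the samples through the histogram. Theorem 4.1 concerns a constructed workload, and it does not conflict with their experiments on equality predicates.

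*Population Recovery and Unseen Species.* The exponent $\rho/2$ for independent observations is due to Polyanskiy et al. [2017], with closely related independent work by De et al. [2017]. Polyanskiy and Wu [2019] show that linear estimators are optimal for a broad family of such problems. Those results use independence across the counted objects, which sharing destroys.

The closest work with dependence that we know is by Eriksson [2026]. It treats species that arrive in sets, with guarantees that scale with the largest set size. That size corresponds to the largest inner degree, which is of order $n$ in our hard instances. Theorem 6.2 depends instead on the smallest degree in each match set.

*Network Sampling.* Estimating $A$ amounts to counting the isolated vertices on one side of a vertex-sampled bipartite graph. Frank [1980] gives unbiased estimators of degree counts, and Zhang et al. [2015] regularize them. Both invert the sampled degree histogram. We know of no earlier result showing that this histogram forces linear error on a class where the sampled graph permits consistent estimation.

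*Techniques.* Proposition 3.1 is a direct application of the standard Fourier basis for biased bits. Section 4 uses Le Cam's method with two priors. The identity in Lemma 6.1 is the classical isometry of the Laguerre shift. Our two norms play the role of the two boundary lines in the three-lines arguments of Polyanskiy et al. and De et al. With equal budgets, the score is a randomly truncated inclusion–exclusion series, in the spirit of Orlitsky et al. [2016]. Treating frequent and rare values differently is familiar from join sampling [Ganguly et al. 1996]. The new ingredients are the star construction and the nested, degree-dependent truncations.

## 9. CONCLUSIONS AND FUTURE WORK

For twin-free instances with unrestricted match counts, the match frequency histogram supports the optimal worst-case error order exactly when at least half of the inner relation is sampled. Below one half, it forces linear error, although the same samples permit sublinear error for every predicate. For anchored instances and twin-free planar instances, sharing costs only logarithmic factors once the estimator takes it into account.

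We have not determined the optimal rate of unrestricted estimators for arbitrary twin-free instances. It lies between (1) and Theorem 7.1(b). We also do not know whether the dependence on $k$ in Theorem 7.1(a) is necessary. Finally, our bounds are asymptotic, their constants are not optimized, and the exponent $\rho/2$ is small at the sampling ratios used in query optimizers. Whether degree ordering helps at practical sizes requires an experimental study.
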